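# FairSieve: Computing Optimal Justifiably Fair Trees for Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based generators of differentially private synthetic data can be made justifiably fair by requiring an admissible attribute on every path from a protected attribute to an outcome. Pujol, Gilad and Machanavajjhala proved that finding the heaviest such tree is NP-hard, and gave an exhaustive search and a greedy heuristic. We show that the difficulty is governed by one number, the total number $k$ of protected and outcome attributes. For $d$ attributes and integer weights at most $W$, our randomized algorithm finds an optimal fair tree in time $\tilde O(2^k d^{O(1)}W)$, however many attributes are admissible or have no role. For arbitrary nonnegative weights it gives a $(1-\varepsilon)$-approximation in time $\tilde O(2^k d^{O(1)}/\varepsilon)$, and it can be run under Rényi differential privacy. We also strengthen the hardness theorem. With one outcome, one admissible attribute and binary data, the problem has no polynomial-time approximation scheme unless P = NP, and lowering the base 2 in our running time would lower it for general Set Cover.

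## 1 Introduction

Differentially private synthetic data lets analysts work with a substitute for a sensitive table. A widely used generator, MST [3], scores every pair of attributes, selects a spanning tree of high total score, and samples from a model fitted on that tree. The tree decides which dependencies survive, including dependencies of outcomes on protected attributes.

Pujol, Gilad and Machanavajjhala [1] addressed this in PreFair. Following the notion of justifiable fairness [4], they call a tree *fair* if the admissible attributes separate the protected attributes from the outcomes. Their main theoretical result is that finding a fair tree of maximum weight is NP-hard [1, Proposition 4]. Their exact algorithm searches through up to $d^{d-2}$ trees on $d$ attributes. Their greedy algorithm is optimal when every attribute is protected, admissible or an outcome, but not in general. The recent PrivCI method of Ghahramanpour and Milani [2] runs Kruskal's algorithm and skips edges that would violate fairness. It has no optimality guarantee.

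**Example 1.** Let *sex* and *race* be protected, *edu* admissible and *income* the outcome, and let *zip* and *age* have no role. Give weight 3 to *zip–income* and *age–income*, weight 2 to *zip–sex* and *zip–race*, and weight 0 to all other pairs. Without noise, Greedy-PreFair discards both edges of weight 3 and obtains 4. PrivCI takes both, is then barred from the edges of weight 2, and obtains 6. The optimum is 7: keep *zip–sex*, *zip–race* and *age–income*, and join the two parts through *edu*.

The reduction in [1] needs growing numbers of protected, admissible and outcome attributes. In contrast, every dataset studied in [1, 2] has one outcome and at most three protected attributes. Neither paper determines the complexity in this regime.

*We show that an optimal fair tree can be found in time that is exponential only in the number $k$ of protected and outcome attributes, and that the problem stays hard if just one of these two groups is large.*

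**Our contributions.**

- We give FairSieve, a randomized algorithm that finds an optimal fair tree in time $\tilde O(2^k k^2 d^6W)$ for integer weights at most $W$ (Theorem 2). For polynomially bounded weights this is polynomial whenever $k=O(\log d)$.
- We prove hardness of approximation with a single outcome and a single admissible attribute, on explicit binary databases. The same reduction shows that, unless FPT = W[1], no deterministic algorithm runs in time $2^{o(k)}d^{O(1)}$ (Theorem 1).
- We derive an approximation scheme for arbitrary weights, including mutual information, and a private selection step with an additive guarantee against the best fair tree (Corollaries 1 and 2).
- We obtain a randomized $2^k d^{O(1)}$ algorithm for 2-Disjoint Connected Subgraphs on general graphs with $d$ vertices and $k$ terminals (Corollary 3).

## 2 Preliminaries

**Data.** A database $D$ is a table with attribute set $V$, where $|V|=d$. We write $E$ for the set of all unordered pairs of attributes and identify a tree with its edge set. The notation $\tilde O$ hides factors polylogarithmic in $d$, the largest integer weight and the inverse failure probability.

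### 2.1 Rényi Differential Privacy

Two databases are neighbors if one is obtained from the other by adding a row. A mechanism is $(\alpha,\gamma)$-RDP if its output distributions on any two neighbors have Rényi divergence of order $\alpha$ at most $\gamma$. We use three facts from [6]. Adding $\mathcal N(0,\sigma^2)$ noise to a query of sensitivity 1 is $(\alpha,\alpha/(2\sigma^2))$-RDP. The parameters $\gamma$ add under composition. Post-processing preserves RDP.

### 2.2 Marginals-MST

A *Marginals-MST* is a spanning tree $T$ of $(V,E)$. For weights $w:E\to\mathbb R_{\ge0}$, its weight is $w(T)=\sum_{e\in T}w_e$. When $w_{uv}$ is the empirical mutual information of $u$ and $v$, a heavier tree gives a model of higher likelihood [5]. Private generators replace mutual information by a score of sensitivity 1. In [1, 3] this is the $L_1$ distance between a 2-way marginal and a previously released estimate of it.

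### 2.3 Causal Fairness

Let $P,A,O\subseteq V$ be nonempty, pairwise disjoint sets of protected, admissible and outcome attributes. They need not cover $V$.

**Definition 1 (Fair tree [1]).** A spanning tree is *fair* if each of its paths from $P$ to $O$ contains a vertex of $A$.

The definition in [1] quantifies over directed paths in all orientations of the tree. The two forms agree, because any one path can be oriented from end to end. Distributions that are Markov compatible with an oriented fair tree are justifiably fair [1, Proposition 2]. A star centered in $A$ is always fair.

## 3 The Complexity of Selecting a Fair Tree

### 3.1 Problem Definition

**Definition 2 (Fair tree selection).** Given $V,P,A,O$ and $w$, find a fair tree of maximum weight. We denote this weight by $\mathrm{OPT}$.

This is the FDPSynth problem of [1] without the privacy requirement, which is the version proved NP-hard there. We restore privacy in Section 4.3. Throughout,
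$$K=P\cup O,\qquad k=|K|,\qquad U=V\setminus K .$$
In particular, $U$ contains the admissible attributes.

### 3.2 Intractability with a Single Outcome

**Theorem 1.** *Restrict fair tree selection to $|A|=|O|=1$. The following hold for weights in $\{0,1,2\}$, and also when the input is a binary database and the weights are its mutual informations.*

1. *For some constant $\varepsilon_0>0$, it is NP-hard to find a fair tree of weight at least $(1-\varepsilon_0)\mathrm{OPT}$.*
2. *Set Cover with $p$ elements and any number of sets reduces in polynomial time to an instance with $k=p+1$. Hence an exact algorithm running in time $c^k$ times a polynomial gives one for Set Cover running in time $c^p$ times a polynomial.*

*By symmetry, the same holds for $|A|=|P|=1$.*

Unless FPT = W[1], Set Cover with $p$ elements and $s$ sets cannot be solved in time $2^{o(p)}(p+s)^{O(1)}$ [7]. Under that assumption, part 2 excludes deterministic time $2^{o(k)}d^{O(1)}$. For randomized algorithms, the same conclusion follows from the randomized form of the Set Cover bound. The sets here have unrestricted size. We do not use the Set Cover Conjecture for sets of bounded size, which has been refuted [8].

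**Graph construction.** Take a Set Cover instance in which every element lies in some set, and fix weights $0<w_1<w_2\le 2w_1$.

1. Create an outcome $o$, an admissible attribute $a$, a protected attribute for each of the $p$ elements, and an attribute with no role for each of the $s$ sets.
2. Give weight $w_2$ to $oa$ and to the edges from $o$ to the sets.
3. Give weight $w_1$ to the edges from $a$ to the sets, and from each set to its elements.

All other edges have weight 0. A set can serve its elements only by giving up its edge to $o$, which costs $w_2-w_1$.

**Lemma 1.** *Let $M=(s+1)w_2+pw_1$, and let $\tau$ be the minimum size of a cover. Then $\mathrm{OPT}=M-(w_2-w_1)\tau$. From any fair tree $T$ one can compute in polynomial time a cover $C$ with $w(T)\le M-(w_2-w_1)|C|$.*

Suitable weights arise exactly from a small table.

**Lemma 2.** *One can construct in polynomial time a binary database with $O(d^3)$ rows whose mutual informations are the weights above, for some $w_1,w_2$ with $4/3\le w_2/w_1\le2$.*

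Both lemmas and Theorem 1 are proved in Appendix A.1.

## 4 Computing an Optimal Fair Tree

Our main result is the following.

**Theorem 2.** *There is a randomized algorithm that, given weights in $\{0,\dots,W\}$ with $W\ge1$ and a number $\beta\in(0,1)$, always returns a fair tree, and returns one of maximum weight with probability at least $1-\beta$. It runs in time $\tilde O(2^k k^2d^6W)$ and in space polynomial in $d$, $W$ and $\log(1/\beta)$.*

We encode fair trees in a polynomial, show how to evaluate it quickly, and recover a tree by identity testing. Proofs not given here are in Appendix A.2.

### 4.1 A Polynomial for Fair Trees

**From fairness to labelings.** A *labeling* is a map $x:V\to\{0,1\}$ that is 0 on $P$ and 1 on $O$. It *cuts* the edge $uv$ if $x_u\ne x_v$. Let $E_A$ be the set of edges with an endpoint in $A$.

**Lemma 3.** *A spanning tree $T$ is fair if and only if some labeling cuts no edge of $T\setminus E_A$.*

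*Proof.* If $T$ is fair, assign 1 to the vertices in components of $T-A$ that meet $O$, and assign 0 to all other vertices. Conversely, every labeling cuts some edge of each path from $P$ to $O$. If that edge is in $E_A$, the path meets $A$. ∎

Let $\mathbb F$ be a field of characteristic two, and give each edge two coefficients $y_e,y'_e$. Put $c_e(x)=y'_e$ if $x$ cuts $e$, and $c_e(x)=y_e$ otherwise. Define
$$Z(y,y')=\sum_{x\text{ labeling}}\ \sum_{T\text{ spanning tree}}\ \prod_{e\in T}c_e(x).\tag{1}$$

As a polynomial in $y,y'$, this sum has no cancellation. A monomial determines $T$ and its cut edges, and these determine $x$, since $T$ is connected and $x$ is fixed on $P$. If we set $y'_e=0$ outside $E_A$, the trees that survive are exactly the fair ones.

**Summing over the labelings.** The outer sum in (1) has $2^{d-k}$ terms. We first turn it into a product. Fix $r\in P$, and let $V'=V\setminus\{r\}$ and $K'=K\setminus\{r\}$. Introduce a variable $\eta_v$ for each $v\in V'$, and put $\eta_r=0$. Write $[\eta^S]$ for the coefficient of $\prod_{v\in S}\eta_v$. For $e=uv$, let
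$$b_e=y_e+y'_e,\qquad \delta_e=\eta_u+\eta_v ,$$
and define the polynomials
$$h_v=\prod_{e\ni v}(1+b_e\delta_e),\qquad f_v=1+h_v,\qquad g=\prod_{e\in E}(1+y_e\delta_e)\prod_{v\in O}h_v .\tag{2}$$

**Lemma 4.** $\displaystyle Z(y,y')=[\eta^{V'}]\ g\prod_{v\in U}f_v .$

**Eliminating the other attributes.** Extracting this coefficient directly would take about $2^d$ steps. However, there is exactly one factor $f_v$ for each variable indexed by $U$. The next lemma uses this to remove all those variables at once. It is a characteristic-two analogue of the change of variables in a Berezin integral [14].

**Lemma 5.** *Let $R$ be a commutative ring of characteristic two. Let $g$ and $f_v$, for $v\in U$, be any polynomials in $R[\eta_u:u\in U]$. Suppose that $\xi\in R^U$ satisfies $\xi_v^2=0$ and $f_v(\xi)=0$ for all $v\in U$. Then*
$$[\eta^U]\ g\prod_{v\in U}f_v=g(\xi)\,\det J(\xi),\qquad\text{where } J=\Big(\frac{\partial f_v}{\partial\eta_u}\Big)_{v,u\in U}.$$

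*Proof.* Put $\zeta_v=\eta_v+\xi_v$. Then $\zeta_v^2=\eta_v^2$, so the ideal $I$ generated by the $\eta_v^2$ is also generated by the $\zeta_v^2$. Expand all polynomials in the variables $\zeta$. The constant term of $g$ is $g(\xi)$. Each $f_v$ has constant term 0 and linear part $\sum_uJ_{vu}(\xi)\zeta_u$.

Every monomial in $\zeta$ of degree at least $|U|$, other than $\prod_v\zeta_v$, lies in $I$. Therefore
$$g\prod_{v\in U}f_v\equiv g(\xi)\,\operatorname{per}J(\xi)\prod_{v\in U}\zeta_v\pmod I .$$
The coefficient $[\eta^U]$ is 0 on $I$ and is 1 on $\prod_v\zeta_v$. In characteristic two, the permanent equals the determinant. ∎

### 4.2 Exact Algorithm

To apply Lemma 5, we solve the equations $f_v=0$, $v\in U$, in terms of the $k-1$ variables indexed by $K'$. Write $f=(f_v)_{v\in U}$ for the polynomials in (2), and let $B$ be the matrix $J$ with all variables set to zero. Thus
$$B_{vv}=\sum_{e\ni v}b_e,\qquad B_{vu}=b_{uv}\quad(u,v\in U,\ u\ne v).$$
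If $B$ is invertible, a fixed-point iteration solves the equations one degree at a time. Inclusion–exclusion then extracts the remaining coefficient.

> **Algorithm 1: Evaluate**
>
> **Input:** $y,y'\in\mathbb F^E$ such that $B$ is invertible. Arithmetic is in $\mathbb F[z]/(z^k)$.
>
> 1. For each $S\subseteq K'$:
>    - (a) Set $\xi_v=z$ for $v\in S$, and $\xi_v=0$ for all other $v\in V$.
>    - (b) Repeat $k-1$ times: $\xi_U\leftarrow\xi_U+B^{-1}f(\xi)$.
>    - (c) Let $Z_S$ be the coefficient of $z^{k-1}$ in $g(\xi)\det J(\xi)$.
> 2. Return $\sum_S Z_S$, accumulated as a running sum.

**Proposition 1.** *Algorithm 1 returns $Z(y,y')$. It uses $O(2^kk^2d^3)$ field operations and stores $O(kd^2)$ field elements.*

**Example 2.** Let $V=\{r,a,o\}$, with $r$ protected, $a$ admissible and $o$ the outcome. Number the edges $ra$ and $ao$ by 1 and 2, and give $ro$ zero coefficients. Then $B=b_1+b_2$ and $Z_\emptyset=0$. For $S=\{o\}$, one iteration gives $\xi_a=b_2z/B$, and
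$$g(\xi)=1+\frac{y_1b_2+y_2b_1+b_1b_2}{B}\,z,\qquad J(\xi)=B+b_1b_2z .$$
The output is $y_1b_2+y_2b_1=y_1y'_2+y'_1y_2$. The two terms correspond to the two labels of $a$.

**Recovering a tree.** For $H\subseteq E$, substitute
$$y_e=\theta_e\,t^{w_e}\quad(e\in H),\qquad y'_e=\theta'_e\,t^{w_e}\quad(e\in H\cap E_A),$$
and set all other coefficients to zero. Call the resulting polynomial $Z_H(t)$ and the resulting matrix $B_H(t)$. By Lemma 3 and the absence of cancellation in (1):

$(\ast)$ The coefficient of $t^j$ in $Z_H$ is a nonzero polynomial in $\theta,\theta'$ if and only if $H$ contains a fair spanning tree of weight $j$.

We work in a finite field of characteristic two with $|\mathbb F|\ge\max\{2dW+1,\ 2d^3/\beta\}$, whose elements have $O(\log(dW/\beta))$ bits.

> **Algorithm 2: FairSieve**
>
> **Subroutine Test$(H)$.** Draw fresh, independent, uniform $\theta_e,\theta'_e\in\mathbb F$. If $B_H(1)$ is singular, return 0. Otherwise run Algorithm 1 at $dW+1$ values of $t$ for which $B_H(t)$ is invertible. Interpolate, and return $Z_H(t)\in\mathbb F[t]$.
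>
> 1. Let $j$ be the degree of Test$(E)$, taking $j=0$ for the zero polynomial. Set $H=E$.
> 2. For each $e\in E$, delete $e$ from $H$ if $t^j$ has a nonzero coefficient in Test$(H\setminus\{e\})$.
> 3. If $H$ is a fair tree, return it. Otherwise return a star centered in $A$.

**Correctness and optimality.** Appendix A.2 shows that Algorithm 2 satisfies Theorem 2. Rounding extends the result to general weights.

**Corollary 1.** *For arbitrary nonnegative weights and $\varepsilon,\beta\in(0,1)$, a fair tree of weight at least $(1-\varepsilon)\mathrm{OPT}$ can be found with probability at least $1-\beta$ in time $\tilde O(2^kk^2d^7/\varepsilon)$, plus the time to round the weights.*

By Theorem 1, the factor $2^k$ in this corollary cannot be replaced by a polynomial unless NP ⊆ BPP.

### 4.3 Private Algorithm

Let each edge have a score $q_e(D)$ of sensitivity 1. Fix a privacy parameter $\rho>0$, a public bound $Q$ and a precision $\Delta\in(0,Q]$. As in the analysis of Exponential-PreFair [1], add independent $\mathcal N(0,\sigma^2)$ noise to every score, with $\sigma^2=|E|/(2\rho)$. Clip the results to $[0,Q]$, divide by $\Delta$, and round to the nearest integer. Then run FairSieve with failure probability $\beta/2$.

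**Corollary 2.** *This mechanism has the following properties.*

1. *It is $(\alpha,\alpha\rho)$-RDP for every $\alpha\ge1$.*
2. *It always outputs a fair tree $T$. Given the noisy scores, it takes time $\tilde O(2^kk^2d^6Q/\Delta)$.*
3. *If all true scores lie in $[0,Q]$, then with probability at least $1-\beta$,*
$$q(T)\ \ge\ \max_{T'\text{ fair}}q(T')-(d-1)\Big(2\sigma\sqrt{2\ln(4|E|/\beta)}+\Delta\Big).$$

**Complexity and privacy budget discussion.** The error tends to zero as $\rho\to\infty$ and $\Delta\to0$. By Example 1, neither greedy method has this property. The mechanism does measure every pair, so it has the same noise as Exponential-PreFair, which hurt accuracy in the experiments of [1]. Our improvement concerns running time. We do not claim that the privacy error is optimal, and we report no experiments.

## 5 Related Work

**Fair private data generation.** The closest works are PreFair [1], from which we take the problem, and PrivCI [2]. We know of no earlier fixed-parameter algorithm for this problem in terms of $k$, and of no earlier hardness of approximation.

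**Disjoint connectivity problems.** The 2-Disjoint Connected Subgraphs problem is NP-hard even if one terminal set has size two [17]. It is fixed-parameter tractable in the number of terminals by graph minor theory [18]. Bentert et al. [19] solve a minimum-cut version on planar graphs in randomized time $2^kd^{O(1)}$, and show that this version is W[1]-hard on general graphs. Björklund and Husfeldt [11] find shortest two disjoint paths using permanents modulo 4, and Hirai and Namba [12] extend their approach to path packings with two terminal classes. Zhao and Xiao [20] find shortest disjoint paths in polynomial time for any fixed number of pairs, with an exponent that depends on that number. Hajiaghayi and Mittal [21] treat related Steiner problems in time subexponential in the number of vertices.

**Algebraic techniques.** Several of our ingredients are standard. Sums over two-sided labelings in characteristic two underlie Cut&Count [10]. Identity (3) in the appendix is the matrix-tree theorem in exterior-algebra form; see [13], and see [15] for algorithmic uses of this algebra. Inclusion–exclusion gives $2^k$-time, polynomial-space algorithms for Steiner Tree [16] and for spanning trees with prescribed internal vertices [22]. What we add is the factorization in Lemma 4 and its use, through Lemma 5, to replace $2^{d-k}$ labelings by one Jacobian determinant.

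## 6 Extensions of FairSieve

**One protected attribute and one outcome.** All five benchmarks in [2] have $k=2$. In this case neither randomness nor bounded weights are needed.

**Proposition 2.** *If $|P|=|O|=1$, an optimal fair tree can be found deterministically in strongly polynomial time.*

**Two disjoint connected subgraphs.** FairSieve can start from any edge set $H$ in place of $E$, reporting failure in step 3 instead of returning a star. This lets a user forbid particular marginals. It also gives the following result, for which we know of no earlier single-exponential bound on general graphs, even without weights.

**Corollary 3.** *Consider a graph with $d$ vertices, edge weights in $\{0,\dots,W\}$, and disjoint nonempty vertex sets $P,O$ of total size $k$. In randomized time $\tilde O(2^kk^2d^6W)$, one can decide whether the vertices split into two connected parts containing $P$ and $O$ respectively. If they do, one can find a spanning two-tree forest of this kind with maximum or minimum weight.*

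## 7 Conclusion

Fair tree selection with polynomially bounded weights is solvable in randomized time $2^kd^{O(1)}$, where $k$ counts only protected and outcome attributes. Once either group is unbounded, the problem is hard even to approximate, and a smaller base would give a faster algorithm for general Set Cover. We leave open whether the algorithm can be derandomized, and whether its dependence on $W$ can be made polylogarithmic.

## A Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Given a cover $C$, attach $a$ and all sets outside $C$ to $o$. Attach the sets in $C$ to $a$, and attach each element to a set of $C$ containing it. Every path from an element to $o$ passes through $a$, so the tree is fair. Its weight is $M-(w_2-w_1)|C|$.

Conversely, root a fair tree $T$ at $o$ and charge each edge to its child endpoint. Let $X$ consist of the sets whose parent is not $o$. Let $Y$ consist of the elements whose parent edge has weight 0. All edges of weight $w_2$ are incident to $o$, so a member of $X$ is charged at most $w_1$. The other sets and $a$ are each charged at most $w_2$, and each element is charged at most $w_1$. Since $w_1\ge w_2-w_1$,
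$$w(T)\le M-(w_2-w_1)|X|-w_1|Y|\le M-(w_2-w_1)(|X|+|Y|).$$

The parent of an element outside $Y$ is a set containing it. That set is in $X$, since otherwise the element would reach $o$ along a two-edge path avoiding $a$. Thus $X$, together with one set for each element of $Y$, is a cover of size at most $|X|+|Y|$. Both claims follow. ∎

**Proof of Lemma 2.** Let $\ell=\lceil\log_2(d+1)\rceil$, and assign distinct nonzero vectors $\gamma_v\in\mathbb F_2^\ell$ to the attributes. For an edge $e=uv$, define a block with one row for each $\omega\in\mathbb F_2^\ell$. In that row, attribute $v$ has value $\langle\gamma_u,\omega\rangle$, and every other attribute $v'$ has value $\langle\gamma_{v'},\omega\rangle$.

Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. So within the block, the pair $e$ is uniform on $\{00,11\}$, and every other pair is uniform on $\{0,1\}^2$.

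Take $\mu_e$ copies of the block of $e$, where $\mu_e$ is 7, 6 or 0 according to whether $e$ is to have weight $w_2$, $w_1$ or 0. The table has $2^\ell\sum_e\mu_e=O(d^3)$ rows. Put $\lambda_e=\mu_e/\sum_{e'}\mu_{e'}$. The two attributes of $e$ are uniform and agree on a fraction $(1+\lambda_e)/2$ of the rows. Their mutual information is therefore $\varphi(\lambda_e)$, where
$$\varphi(\lambda)=\frac{1+\lambda}2\ln(1+\lambda)+\frac{1-\lambda}2\ln(1-\lambda)=\sum_{i\ge1}\frac{\lambda^{2i}}{2i(2i-1)} .$$
We have $\varphi(0)=0$, and $\varphi(\lambda)/\lambda^2$ increases from $1/2$ to $\ln2$ on $(0,1]$. Hence
$$\frac43<\frac{49}{36}\le\frac{w_2}{w_1}\le\frac{49}{36}\cdot2\ln2<2 .\qquad∎$$

**Proof of Theorem 1.** Use either $(w_1,w_2)=(1,2)$ or the database of Lemma 2. The instance has $k=p+1$. By Lemma 1, an optimal fair tree yields a minimum cover. This proves part 2.

For part 1, we use that for some constant $\varepsilon_1>0$ it is NP-hard to approximate minimum vertex cover on cubic graphs within $1+\varepsilon_1$ [9]. View a cubic graph with $s$ vertices as a Set Cover instance. Then $p=3s/2$ and $\tau\ge s/2$, so $M\le3sw_2\le6\tau w_2$. Also $w_2-w_1\ge w_2/4$.

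By Lemma 1, a fair tree of weight at least $(1-\varepsilon_0)\mathrm{OPT}$ yields a cover $C$ with
$$(w_2-w_1)(|C|-\tau)\le\varepsilon_0\mathrm{OPT}\le\varepsilon_0M .$$
Thus $|C|\le(1+24\varepsilon_0)\tau$, and we take $\varepsilon_0=\varepsilon_1/24$. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.** Reducing modulo the ideal generated by all $\eta_v^2$ does not change the coefficient $[\eta^{V'}]$, so we work in the quotient. There $\delta_e^2=0$ for every edge.

For $F\subseteq E$, the product $\prod_{e\in F}\delta_e$ can contribute to $[\eta^{V'}]$ only if $|F|=d-1$. Such a set is either a spanning tree or contains a cycle.

- If $F$ is a spanning tree, exactly one bijection $F\to V'$ maps each edge to one of its endpoints. Indeed, removing leaves other than $r$ one at a time forces each edge to go to its endpoint farther from $r$. The coefficient is 1.
- If $F$ contains a cycle, the $\delta_e$ on that cycle sum to zero. Replace one of them by the sum of the others. Every resulting term contains a square, so the product is 0.

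Hence, for all $c\in\mathbb F^E$,
$$\sum_T\prod_{e\in T}c_e=[\eta^{V'}]\prod_{e\in E}(1+c_e\delta_e).\tag{3}$$

For $e=uv$ we have $c_e(x)=y_e+b_ex_u+b_ex_v$ in $\mathbb F$. Since $\delta_e^2=0$,
$$1+c_e(x)\delta_e=(1+y_e\delta_e)(1+b_e\delta_e)^{x_u}(1+b_e\delta_e)^{x_v}.$$
The product of these expressions over all edges is
$$\prod_{e\in E}(1+y_e\delta_e)\prod_{v\in V}h_v^{x_v}=g\prod_{v\in U}h_v^{x_v}.$$
Summing over $(x_v)_{v\in U}\in\{0,1\}^U$ gives $g\prod_{v\in U}(1+h_v)$. Now apply (3). ∎

**Proof of Proposition 1.**

*Solving the equations.* Let $R$ be the ring $\mathbb F[\eta_v:v\in K']$ modulo all monomials of total degree at least $k$. Let $\mathfrak m$ be its ideal of elements with constant term zero, so that $\mathfrak m^k=0$. Define $\xi^{(i)}\in R^V$ as follows. The coordinates in $K$ are always $\xi_v^{(i)}=\eta_v$, with $\eta_r=0$. The other coordinates are
$$\xi_U^{(0)}=0,\qquad \xi_U^{(i+1)}=\xi_U^{(i)}+B^{-1}f(\xi^{(i)}).$$

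We claim that the entries of $\xi^{(i)}$ lie in $\mathfrak m$ and those of $f(\xi^{(i)})$ lie in $\mathfrak m^{i+1}$. This holds for $i=0$, because each $f_v$ has constant term zero.

Suppose it holds for $i$. The increment $\nu=B^{-1}f(\xi^{(i)})$ has entries in $\mathfrak m^{i+1}$. A product of two such entries lies in $\mathfrak m^{i+2}$, and $J(\xi^{(i)})\equiv B\pmod{\mathfrak m}$. Expanding $f$ around $\xi^{(i)}$ gives
$$f(\xi^{(i+1)})\equiv f(\xi^{(i)})+B\nu=0\pmod{\mathfrak m^{i+2}} .$$
This proves the claim. In particular, $\xi=\xi^{(k-1)}$ satisfies $f(\xi)=0$ in $R$. Put $\Psi=g(\xi)\det J(\xi)\in R$.

*Applying the elimination lemma.* Let $\Lambda=\mathbb F[\eta_v:v\in K']/(\eta_v^2:v\in K')$. Since $|K'|=k-1$, every monomial of degree at least $k$ contains a square. So $\Lambda$ is a quotient of $R$, and the quotient map preserves $[\eta^{K'}]$.

Squaring is additive in characteristic two, so every element of $\Lambda$ with constant term zero has square zero. View $g$ and the $f_v$ as polynomials over $\Lambda$ in the variables indexed by $U$. The image of $\xi_U$ then satisfies the hypotheses of Lemma 5. Lemmas 4 and 5 give
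$$Z(y,y')=[\eta^{K'}]\Big([\eta^U]\ g\prod_{v\in U}f_v\Big)=[\eta^{K'}]\,\Psi .$$

*Extracting the coefficient.* For $S\subseteq K'$, let $\pi_S:R\to\mathbb F[z]/(z^k)$ be the $\mathbb F$-algebra homomorphism that sends $\eta_v$ to $z$ for $v\in S$, and to 0 otherwise. It commutes with the iteration and with polynomial evaluation. Hence Algorithm 1 computes $Z_S=[z^{k-1}]\pi_S(\Psi)$.

A monomial of $\Psi$ with degree $k-1$ and variable set $S_0$ contributes to $Z_S$ for exactly $2^{k-1-|S_0|}$ sets $S$. This number is odd only when $S_0=K'$, in which case the monomial is $\prod_{v\in K'}\eta_v$. Thus $\sum_SZ_S=[\eta^{K'}]\Psi=Z(y,y')$.

*Running time.* We invert $B$ once. For each $S$, an iteration takes $O(d^2)$ operations in $\mathbb F[z]/(z^k)$, as does the evaluation of $g$. Each $1+b_e\delta_e$ evaluates to a unit, so $J$ is obtained in $O(d^2)$ ring operations from
$$J_{vu}=\frac{h_v\,b_{uv}}{1+b_{uv}\delta_{uv}}\quad(u\ne v),\qquad J_{vv}=h_v\sum_{e\ni v}\frac{b_e}{1+b_e\delta_e}.$$

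Since $J\equiv B\pmod z$ and $B$ is invertible, Gaussian elimination always finds a unit pivot. It computes $\det J$ in $O(d^3)$ ring operations. A ring operation, including the inversion of a unit, costs $O(k^2)$ field operations. As $k\le d$ and there are $2^{k-1}$ sets $S$, the time bound follows. Only $O(d^2)$ ring elements are stored at once. ∎

**Proof of Theorem 2.** Step 3 of Algorithm 2 ensures that the output is fair.

*The subroutine is well defined.* If $B_H(1)$ is invertible, then $\det B_H(t)$ is a nonzero polynomial of degree at most $dW$. Among any $2dW+1$ field elements, at least $dW+1$ therefore make $B_H(t)$ invertible. These determine $Z_H(t)$, whose degree is at most $(d-1)W$. By $(\ast)$, a nonzero coefficient of $t^j$ in the output always certifies a fair tree of weight $j$ inside $H$.

*The subroutine rarely misses.* Suppose that $H$ contains a fair tree of weight $\mathrm{OPT}$. We first show that $\det B_H(1)$ is a nonzero polynomial in $\theta,\theta'$. As $(V,H)$ is connected, it has a spanning forest $F$ in which each tree contains exactly one vertex of $K$, taken as its root. Then $|F|=|U|$.

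Set $\theta'=0$ and let $\theta$ be the indicator vector of $F$. This gives $B_H(1)=NN^{\mathsf T}$, where $N$ is the $U\times F$ incidence matrix. Pair each vertex with its parent edge and order the vertices by depth. Then $N$ is triangular with unit diagonal, so $\det B_H(1)=1$.

The product of $\det B_H(1)$ and $[t^{\mathrm{OPT}}]Z_H$ is thus a nonzero polynomial in $\theta,\theta'$ of degree at most $2d$. By the Schwartz–Zippel lemma [23], it vanishes at a uniform random point with probability at most $2d/|\mathbb F|$. Outside this event, Test$(H)$ has a nonzero coefficient at $t^{\mathrm{OPT}}$. There are at most $|E|+1\le d^2$ calls, each with fresh randomness. With probability at least $1-2d^3/|\mathbb F|\ge1-\beta$, none of them misses.

*The output is optimal.* Suppose no call misses. Then $j=\mathrm{OPT}$, and $H$ contains an optimal fair tree at all times. Let $T$ be such a tree in the final $H$. When an edge $e\notin T$ was examined, the current set without $e$ contained $T$, so $e$ was deleted. Hence $H=T$.

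*Running time.* Each call checks $O(dW)$ matrices for invertibility, runs Algorithm 1 $O(dW)$ times, and interpolates in $\tilde O(dW)$ field operations [24]. A field operation takes time polylogarithmic in $dW/\beta$. By Proposition 1, all calls together take time $\tilde O(2^kk^2d^6W)$ and store $\tilde O(kd^2+dW)$ field elements. ∎

**Proof of Corollary 1.** No fair tree has an edge between $P$ and $O$, so reset the weights of these edges to zero. Every other edge $uv$ lies in a fair tree: take the star centered at some $a\in A$ and, if $a\notin\{u,v\}$, replace $av$ by $uv$. The largest remaining weight $w_{\max}$ therefore satisfies $w_{\max}\le\mathrm{OPT}$. If it is zero, any fair tree is optimal.

Otherwise let $\Delta=\varepsilon w_{\max}/(2d)$, and choose nonnegative integers $\hat w_e$ with $|w_e-\Delta\hat w_e|\le\Delta$. They are at most $2d/\varepsilon+1$. A fair tree that is optimal for $\hat w$ loses at most $2(d-1)\Delta\le\varepsilon\,\mathrm{OPT}$ under $w$. Apply Theorem 2. ∎

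**Proof of Corollary 2.** The $|E|$ Gaussian measurements together are $(\alpha,\alpha|E|/(2\sigma^2))$-RDP, which is $(\alpha,\alpha\rho)$-RDP. Everything else is post-processing. Part 2 is Theorem 2 with $W=\lceil Q/\Delta\rceil$.

By the Gaussian tail bound and a union bound, with probability at least $1-\beta/2$ all noise values have magnitude at most $\kappa=\sigma\sqrt{2\ln(4|E|/\beta)}$. Clipping does not increase the error. So each rounded score, multiplied by $\Delta$, is within $\kappa+\Delta/2$ of the true score. If FairSieve also succeeds, its output loses at most $2(d-1)(\kappa+\Delta/2)$ against the best fair tree. ∎

### A.3 Proofs for Section 6

**Proof of Proposition 2.** Let $P=\{r\}$ and $O=\{o\}$. Let $\mathcal M_1$ be the graphic matroid of $(V,E)$. Declare $F\subseteq E$ independent in $\mathcal M_2$ if $F\setminus E_A$ is acyclic after identifying $r$ with $o$, where loops and parallel pairs count as cycles. This is the direct sum of a graphic matroid and a free matroid.

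For a spanning tree $T$, the identification creates a cycle in $T\setminus E_A$ exactly when that forest contains a path from $r$ to $o$. The fair trees are therefore the common independent sets of size $d-1$. Weighted matroid intersection finds a heaviest common independent set of a given size in strongly polynomial time [25]. ∎

**Proof of Corollary 3.** Add a vertex $a$, joined by edges of weight zero to one vertex $r\in P$ and one vertex $o\in O$. Set $A=\{a\}$, and let $H$ be the resulting edge set.

A fair tree inside $H$ uses both new edges. Deleting $a$ leaves two trees, containing $r$ and $o$ respectively. Fairness puts all of $P$ in the first and all of $O$ in the second. Conversely, every such spanning two-tree forest extends to a fair tree of the same weight.

The proof of Theorem 2 applies when Algorithm 2 starts from $H$, with $\mathrm{OPT}$ taken over fair trees inside $H$. If there is none, the algorithm always reports failure. To minimize, replace each $w_e$ by $W-w_e$. ∎
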